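# A 1/n Bonus Makes the Sample Mean Minimax Optimal for Every Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms for heavy-tailed rewards replace the sample mean by a robust estimator. We ask whether one can keep the sample mean and change the exponent of the exploration bonus instead, as in the family UCB$^\tau$ of Chen and Lu, whose bonus decays like $1/n^\tau$. For worst-case regret the answer is yes, with $\tau=1$. If every arm has variance at most $\sigma^2$, the sample mean plus $\sigma\sqrt{T/K}/n$ has regret at most $5\sigma\sqrt{KT}+\sum_a\Delta_a$. More generally, under any convex moment constraints on the noise, which may differ between arms, an anytime $1/n$ bonus is minimax optimal up to a universal constant. Conversely, under a $p$-th moment bound with $1<p\le2$, every minimax optimal bonus obeying a mild monotonicity condition must decay like $1/n$. We also determine the order of the worst-case regret of optimally tuned UCB$^\tau$ for all $\tau>0$ and $p>1$.

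## 1 Introduction

An upper confidence bound index is the sum of two terms, an estimate of the mean and an exploration bonus. When rewards are heavy-tailed, the established remedy acts on the first term. Since Bubeck et al. (2013), the sample mean has been replaced by truncated means, medians of means or M-estimators, because it concentrates too weakly to give good confidence intervals.

Chen and Lu (2023) vary the second term. Their policy UCB$^\tau$ gives an arm with $n$ pulls the bonus $(\alpha\log t/n)^\tau$. They treat subGaussian rewards, and use $\tau>1/2$ in order to explore less. We ask a different question about this family:

> *How heavy can the tails be before UCB$^\tau$, with its plain sample mean, stops being minimax optimal?*

One exponent is singled out by the form of the problem. An outlier of size $M$ moves the sample mean by $M/n$. A bonus $B/n$ therefore cancels an outlier of size $B$ whenever it arrives, and it costs about $B$ regret per arm whatever the gap. We show that this gives all the robustness that minimax regret requires.

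**Outline of Contributions.** We write UCB$^1$ for the policy with index

$$
I_a(t)=\hat\mu_a(t-1)+\frac{B_a(t)}{N_a(t-1)},\tag{1}
$$

where the *exploration mass* $B_a(t)\ge0$ is deterministic and nondecreasing in $t$.

Theorem 1 bounds its regret on every instance with finite means, in terms of the expected Huber loss of the noise. Under a central $p$-th moment bound $\sigma^p$ with $1<p\le 2$, it gives regret at most $8\sigma K^{1-1/p}T^{1/p}+\sum_a\Delta_a$ for all $T$ at once. Robust MOSS (Wei and Srivastava, 2020) attains this rate with a saturated mean, a known horizon, a bound on raw moments, and a constant that diverges as $p\to1$. Policy (1) needs none of these.

Theorem 2 goes beyond power moments. For arbitrary convex constraints on each arm's noise, it gives the minimax regret up to universal constants and shows that (1) attains it.

Theorem 3 shows that the shape $1/n$ is necessary when $p\le2$. Theorem 4 answers the question above in full. UCB$^\tau$ can be tuned to be minimax optimal under a $p$-th moment bound if and only if

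$$
\tau=1\quad(1<p\le2),\qquad\qquad \frac{p}{2(p-1)}\le\tau\le1\quad(p>2).
$$

**Limitation.** Our guarantees concern expected regret in the worst case over the gaps. They do not give logarithmic regret on a fixed instance, and Proposition 5 shows that no regular bonus added to the sample mean can do so under polynomial tails. Optimal tuning uses knowledge of the noise class. The paper contains no experiments.

**Takeaway for practitioners.** Given a variance bound $\sigma^2$, add $\sigma\sqrt{t/K}$ to each arm's reward total and play greedily. No clipping or bound on the means is needed, and the policy stores one sum and one count per arm.

> **Algorithm 1: sample-mean index policy**
>
> **Input:** a deterministic bonus $c_{t,n,a}\ge0$.
>
> 1. In rounds $1,\dots,K$, pull each arm once.
> 2. In round $t>K$, pull an arm maximizing $I_a(t)=\hat\mu_a(t-1)+c_{t,N_a(t-1),a}$. Break ties by a fixed rule or at random.

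## 2 Formalism

**Notation.** There are $K\ge2$ arms and $T\ge K$ rounds, and $m=T/K$. For $p>1$ we write $q=p/(p-1)$, and $x_+=\max(x,0)$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the exponents $p,\tau,\beta$.

### 2.1 Warm-up: Stochastic MAB

The $i$-th pull of arm $a$ returns $\mu_a+\xi_{a,i}$. The noise variables are independent, and those of arm $a$ are copies of an integrable, centered variable $\xi_a$. Put $S_a(n)=\sum_{i\le n}\xi_{a,i}$, $\mu_*=\max_a\mu_a$ and $\Delta_a=\mu_*-\mu_a$. Several arms may be optimal.

Let $A_t$ be the arm pulled in round $t$. Let $N_a(t)$ and $\hat\mu_a(t)$ be the pull count and sample mean of arm $a$ after $t$ rounds. The regret and the *excess regret* are

$$
R_T=\sum_a\Delta_a\,\mathbb E N_a(T),\qquad \bar R_T=R_T-\sum_a\Delta_a .
$$

We subtract the cost of one pull per arm because the means are unrestricted. For a class of instances $\Phi$ and a policy $\pi$, let $\bar R_T(\Phi,\pi)$ be the supremum of $\bar R_T$ over $\Phi$.

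### 2.2 Environment Class and Prior Knowledge

For centered variables, $\eta\le_{\rm cx}\xi$ means that $\mathbb Ef(\eta)\le\mathbb Ef(\xi)$ for every convex $f:\mathbb R\to\mathbb R$.

**Definition 1.** A *noise class* is a nonempty set $\mathcal C$ of centered laws such that $\sup_{\xi\in\mathcal C}\mathbb E|\xi|<\infty$, and such that $\xi\in\mathcal C$ and $\eta\le_{\rm cx}\xi$ imply $\eta\in\mathcal C$. Given noise classes $\mathcal C_1,\dots,\mathcal C_K$, the class $\Phi(\mathcal C_{1:K})$ contains all instances with arbitrary means and $\xi_a\in\mathcal C_a$.

Any satisfiable family of constraints $\mathbb Ef(\xi)\le c_f$ with convex $f$ defines a noise class, provided it bounds $\mathbb E|\xi|$. This covers bounded, subGaussian and subexponential noise, moment and Orlicz bounds, and different conditions on the two tails. We write $\Phi^p_K(\sigma)$ for the case in which every arm satisfies $\mathbb E|\xi_a|^p\le\sigma^p$.

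We measure noise by the Huber function

$$
h_B(x)=\int_0^{|x|}\min(u/B,1)\,du=\begin{cases}x^2/(2B),&|x|\le B,\\ |x|-B/2,&|x|>B,\end{cases}\qquad h_0(x)=|x|.
$$

**Definition 2.** Let $H_a(B)=\sup_{\xi\in\mathcal C_a}\mathbb Eh_B(\xi)$. The *critical gap* of $\Phi(\mathcal C_{1:K})$ at time $t\ge1$ is

$$
\varepsilon_t=\min_{B_1,\dots,B_K\ge0}\ \max\Big\{\frac1t\sum_aB_a,\ \max_aH_a(B_a)\Big\}.
$$

The minimum exists because each $H_a$ is continuous (Fact B.1).

### 2.3 Regular Bonuses

Our negative results apply to the following bonuses, which may depend on $K$, $T$ and the environment class.

**Definition 3.** A bonus $c_{t,n}$ common to all arms is *regular* if, for all $n<n'$, the difference $c_{t,n}-c_{t,n'}$ is nonnegative and nondecreasing in $t$. Its *profile* at horizon $T$ is

$$
d_n=c_{\lceil T/2\rceil,\,n}-c_{\lceil T/2\rceil,\,\lceil T/4\rceil}.
$$

The profile is a difference because adding a constant to the bonus does not change the policy. UCB$^\tau$, policy (1) with a common mass, and fixed-horizon MOSS all have regular bonuses.

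## 3 Regret Analysis

### 3.1 Distribution-dependent regret

The first bound depends on the actual noise laws and assumes only that the means exist. It is proved in Appendix C.

**Theorem 1.** *For all nondecreasing masses $B_a(\cdot)\ge0$, every instance and every $T\ge K$, policy (1) satisfies*

$$
R_T\le\sum_a\Delta_a+2\sum_aB_a(T)+6\sum_{t=1}^T\max_a\mathbb Eh_{B_a(t)}(\xi_a).
$$

**Corollary.** *Let $1<p\le2$. On $\Phi_K^p(\sigma)$,*

- *the constant mass $B_a=\sigma(T/K)^{1/p}$ gives $\bar R_T\le(2+6/p)\,\sigma K^{1-1/p}T^{1/p}$;*
- *the anytime mass $B_a(t)=\sigma(t/K)^{1/p}$ gives $\bar R_T\le8\,\sigma K^{1-1/p}T^{1/p}$ for all $T\ge K$.*

*Proof.* Use $\mathbb Eh_B(\xi_a)\le\sigma^p/(pB^{p-1})$ from Fact B.1, and $\sum_{t\le T}t^{1/p-1}\le pT^{1/p}$. ∎

**Remark.** For $p=2$ the bound is $R_T\le5\sigma\sqrt{KT}+\sum_a\Delta_a$. The textbook bound for MOSS has the same form with constant $39$ and assumes subGaussian noise (Lattimore and Szepesvári, 2020, Theorem 9.1).

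**Remark.** Theorem 1 also covers incorrect tuning. The single choice $B_a(t)=\sqrt{t/K}$ gives

$$
\bar R_T\le2\sqrt{KT}+6\sigma^pK^{(p-1)/2}T^{(3-p)/2}
$$

on every $\Phi_K^p(\sigma)$ with $1<p\le 2$. Huang et al. (2022) obtain this order under an additional sign condition on the optimal arm's tail. By dominated convergence, any masses with $B_a(t)\to\infty$ and $B_a(t)=o(t)$ give $R_T=o(T)$ on every instance.

### 3.2 Minimax regret

**Theorem 2.** *Let $\Phi=\Phi(\mathcal C_{1:K})$ for arbitrary noise classes. Let $\pi_1$ be policy (1) with the horizon-free masses*

$$
B_a(t)=\min\{B\ge0:H_a(B)\le\varepsilon_t\}.
$$

*For every $T\ge20K$,*

$$
\frac{T\varepsilon_T}{160}\ \le\ \inf_\pi\bar R_T(\Phi,\pi)\ \le\ \bar R_T(\Phi,\pi_1)\ \le\ 14\,T\varepsilon_T .
$$

*The infimum is over all policies. The lower bound uses only instances with gaps at most $\varepsilon_T/8$.*

Thus no estimator or policy improves on (1) by more than a universal factor, whatever the tail condition. The proof is in Appendix C.

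**Example 1 (a different tail for each arm).** Suppose $\mathbb E|\xi_a|^{p_a}\le\sigma_a^{p_a}$, with $1<p_a\le2$ and $\sigma_a>0$. Put $q_a=p_a/(p_a-1)$, and let $\varepsilon^\circ$ solve

$$
\sum_a(\sigma_a/\varepsilon^\circ)^{q_a}=T .
$$

Then $\varepsilon^\circ/2\le\varepsilon_T\le\varepsilon^\circ$ for $T\ge2K$.

For the upper bound, take $B_a=\varepsilon^\circ(\sigma_a/\varepsilon^\circ)^{q_a}$ and use Fact B.1. For the lower bound, let $M=\max(B,\sigma_a)$. Symmetric noise that equals $\pm M$ with total probability $(\sigma_a/M)^{p_a}$, and $0$ otherwise, shows that

$$
H_a(B)\ge \frac{\sigma_a^{p_a}}{2\max(B,\sigma_a)^{p_a-1}}.\tag{2}
$$

So $H_a(B_a)\le\varepsilon_T$ forces $B_a\ge2\varepsilon_T[(\sigma_a/2\varepsilon_T)^{q_a}-1]$. Summing over $a$ gives $\sum_a(\sigma_a/2\varepsilon_T)^{q_a}\le T/2+K\le T$, as required.

With a common exponent $p$, the minimax excess regret is therefore $\big(\sum_a\sigma_a^q\big)^{1/q}T^{1/p}$ up to universal constants.

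**Example 2 (light tails).** Noise uniform on $\{\pm\sigma_a\}$ gives (2) with $p_a=2$. Hence bounded noise, subGaussian noise and $p$-th moment bounds with $p\ge2$ all have minimax excess regret of order $\sqrt{T\sum_a\sigma_a^2}$.

**Example 3 (no moment above the first).** Suppose only that $\mathbb E|\xi_a|\log(e+|\xi_a|)\le1$. The inequality $h_B(x)\le|x|\log(e+|x|)/\log(e+B)$ and symmetric jumps of size $\max(B,1)$ show that $H_a(B)\asymp1/\log(e+B)$. The minimax excess regret is then of order $T/\log(T/K)$.

## 4 Necessity Analysis

The results of this section are proved in Appendix D.

### 4.1 Only the 1/n bonus works

**Theorem 3.** *Let $1<p\le2$, $T\ge20K$ and $L\ge1$, and put $\ell=(64L)^{-1/(p-1)}$. Suppose Algorithm 1 with a regular bonus satisfies $\bar R_T\le LK^{1-1/p}T^{1/p}$ on $\Phi_K^p(1)$. Then*

$$
\frac\ell4\cdot\frac{m^{1/p}}n\ \le\ d_n\ \le\ 2L\cdot\frac{m^{1/p}}n\qquad\text{for all }1\le n<\ell^pm/2 .
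$$

*If the regret bound is assumed only for instances with gaps at most $1$, the conclusion still holds for $4Lm^{1/p}\le n<\ell^pm/2$.*

Both the shape and the size of the bonus are thus forced, up to constants, until an arm has received a constant fraction of its share $T/K$ of the pulls.

### 4.2 The price of a wrong exponent

**Theorem 4.** *Let $p>1$ and $\tau>0$, and let $\pi_{\tau,\alpha}$ be Algorithm 1 with bonus $(\alpha\log t/n)^\tau$. For all $T\ge20K$,*

$$
\inf_{\alpha\ge0}\bar R_T\big(\Phi_K^p(\sigma),\pi_{\tau,\alpha}\big)\asymp\sigma T\Big(\frac KT\Big)^{\rho},\qquad
\rho=\min\Big\{\frac\tau q,\ \frac1{q\tau},\ \frac12,\ \frac1{2\tau}\Big\}.
$$

**Remark.** By Examples 1 and 2, the best exponent over all policies is $\min(1/q,1/2)$. Comparing it with $\rho$ gives the criterion stated in the introduction. The classical exponent $\tau=1/2$ is suboptimal for every finite $p$. Under a variance bound, its optimally tuned excess regret is of order $\sigma K^{1/4}T^{3/4}$. These exponents refer to unrestricted gaps. For $p\le2$, the second part of Theorem 3 shows that $\tau=1$ remains the only optimal exponent when the gaps are at most $\sigma$.

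### 4.3 The price of the sample mean

**Proposition 5.** *Let $K=2$ and $\beta>1$. Let $\phi_0$ have constant rewards $1$ and $0$. Let $\phi_\beta$ add to the first arm symmetric noise with $\mathbb P(|\xi|>x)=x^{-\beta}$ for $x\ge1$. For every regular bonus and all $T\ge40$, Algorithm 1 satisfies*

$$
R_T(\phi_0)+R_T(\phi_\beta)\gtrsim T^{1/\beta}.
$$

Robust estimators achieve logarithmic regret on both instances (Bubeck et al., 2013). They are therefore useful on fixed instances, although they cannot improve the minimax rate.

## 5 Discussion

| Exponent | $\rho$ for $1<p\le2$ | $\rho$ for $p>2$ | Minimax optimal when |
|---|---|---|---|
| $0<\tau\le\frac12$ | $\tau/q$ | $\tau/q$ | never |
| $\frac12<\tau<1$ | $\tau/q$ | $\min(\tau/q,\frac12)$ | $p\ge\frac{2\tau}{2\tau-1}$ |
| $\tau=1$ | $1/q$ | $\frac12$ | always |
| $\tau>1$ | $1/(q\tau)$ | $1/(2\tau)$ | never |

*Table 1: Optimally tuned UCB$^\tau$ has excess regret of order $\sigma T(K/T)^\rho$ on $\Phi^p_K(\sigma)$, for finite $p$.*

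**Why no confidence interval is needed.** Multiplied by the pull count, index (1) becomes the arm's total reward plus $B_a(t)$. Comparing indices therefore bounds the reward actually collected, and the accumulated noise has mean zero. A large positive outlier can keep a bad arm in play for a long time, but the outlier itself pays for those pulls. The analysis never bounds the probability of overestimation.

**The role of the runner-up.** The index of the best arm ever falls $y$ below its mean with probability $O(1/y)$. This bound is not integrable. However, an arm far below the second best can attract pulls through underestimation only if the two best arms both fail. Their noise is independent, so this has probability $O(1/y^2)$. That is why Theorem 1 has no logarithmic factor.

**Open problem.** Can a bonus alone make ordinary least squares minimax optimal in linear bandits with infinite-variance noise?

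## Appendix A: Related Works

Bubeck et al. (2013) proved the lower bound of order $K^{1-1/p}T^{1/p}$ and matched it up to logarithms with robust estimators. Wei and Srivastava (2020) removed the logarithms while keeping logarithmic instance-dependent regret, which (1) does not have. They point out that their policy is not translation invariant, whereas (1) is. Lee et al. (2020) and Huang et al. (2022) give other robust constructions. Genalti and Metelli (2026) and Do and Nguyen (2026) study unknown moments, using medians of means and trimmed means respectively. Agrawal et al. (2021) and Baudry et al. (2023) study instance-dependent regret under moment conditions, the latter for general convex moment functions. We know of no earlier result showing that a sample-mean index policy is minimax optimal under heavy tails.

Bonuses of order $1/n$ are not new. They are a form of optimistic initialization, and they appear in reward-biased maximum likelihood (Liu et al., 2020) and in the selection rule of Silver et al. (2017). The closest use is by Simchi-Levi et al. (2022). For subGaussian rewards, they obtain regret $O(\sqrt{KT\log T})$ with a light-tailed regret distribution.

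Two results in other settings are similar in spirit to ours. Li et al. (2025) show that sample-mean UCB is sample optimal for large-scale best-arm selection under bounded variances. Liu (2025) shows that unmodified online gradient methods have optimal expected regret under heavy-tailed gradient noise.

Our proofs borrow three ideas. Comparing arms with the lowest value of the best arm's index is used in the analysis of MOSS (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020) and by Li et al. (2025). Lemma B.2 interpolates between the maximal ergodic inequality and a consequence of Kingman's (1962) queueing bound, and its proof adapts the recursions of Garsia (1965) and Kingman. The last step of the lower bound in Theorem 2 is the standard two-instance change of measure.

## Appendix B: Technical Results

**Fact B.1.** The following are immediate from the definition of $h_B$.

1. $h_B(x)$ is nonincreasing and $\frac12$-Lipschitz in $B\ge0$. In particular, $|x|\le B/2+h_B(x)$.
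2. $h_{B/\lambda}(x)\le\lambda h_B(x)$ for $\lambda\ge1$.
3. $h_B(x)\le|x|^r/(rB^{r-1})$ for $B>0$ and $1\le r\le2$, because $\min(v,1)\le v^{r-1}$.

In this appendix, $S(n)$ denotes the partial sums of independent copies $\xi_1,\xi_2,\dots$ of an integrable, centered variable $\xi$.

**Lemma B.2 (maximal inequality).** *For $B\ge0$, $u\ge0$ and $y>0$,*

$$
y\,\mathbb P\big(\exists n\ge1:\ S(n)>B+n(y-u)\big)\le u+\mathbb Eh_B(\xi).
$$

*The same bound holds with $-S(n)$ in place of $S(n)$.*

*Proof.* First let $u=0$ and $B>0$. The function $f(x)=h_B(x_+)$ is nondecreasing and continuously differentiable, with $|f'(v+x)-f'(v)|\le\min(|x|/B,1)$. Integrating,

$$
f(v+x)\le f(v)+f'(v)x+h_B(x).\tag{3}
$$

Let $V_n=\max_{1\le k\le n}\{S(k)-(k-1)y\}$, which is integrable. Separating the first step gives

$$
V_n\le V_{n+1}=\xi_1+(V_n'-y)_+,
$$

where $V_n'$ is a copy of $V_n$ independent of $\xi_1$. By (3), $\mathbb E\xi_1=0$ and $f(x_+)=f(x)$,

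$$
\mathbb Ef(V_n)\le\mathbb Ef(V_{n+1})\le\mathbb Ef(V_n-y)+\mathbb Eh_B(\xi).
$$

The difference $f(V_n)-f(V_n-y)$ is nonnegative, and it equals $y$ when $V_n>B+y$. Hence $y\,\mathbb P(V_n>B+y)\le\mathbb Eh_B(\xi)$. This event says that $S(k)>B+ky$ for some $k\le n$. Letting $n\to\infty$ proves the claim, and letting $B\downarrow0$ covers $B=0$.

Now let $u>0$, and call the probability in the statement $P$. If $y\le u$, the claim is trivial. Otherwise $yP\le u+(y-u)P$, and the first case applies with $y-u$ in place of $y$. The last assertion holds because $h_B$ is even. ∎

**Lemma B.3 (thinning).** *Let $J\in\{0,1\}$ be random, with arbitrary dependence on $\xi$. Then $\eta=(\xi J-\mathbb E[\xi J])/2$ satisfies $\eta\le_{\rm cx}\xi$.*

*Proof.* Let $f$ be convex. Both variables are centered, so we may subtract an affine function and assume $f\ge0=f(0)$. Since $-\mathbb E[\xi J]=\mathbb E[\xi(1-J)]$, convexity and Jensen's inequality give

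$$
\mathbb Ef(\eta)\le\tfrac12\mathbb Ef(\xi J)+\tfrac12\mathbb Ef(\xi(1-J))=\tfrac12\mathbb Ef(\xi)\le\mathbb Ef(\xi).\qquad∎
$$

**Fact B.4** (Doob and Marcinkiewicz–Zygmund inequalities). If $p\ge2$ and $\mathbb E|\xi|^p\le1$, then $\mathbb P(\max_{k\le n}|S(k)|\ge x)\le C_p\,n^{p/2}x^{-p}$ for all $x>0$.

## Appendix C: Proofs in Section 3

For a general bonus, let

$$
Z_a(t)=\sup_{n\ge1}\big(-S_a(n)/n-c_{t,n,a}\big)_+ .
$$

This variable depends only on the noise of arm $a$, and $I_a(t)\ge\mu_a-Z_a(t)$ for $t>K$.

**Lemma C.1.** *Let $c_{t,n,a}$ be nondecreasing in $t$. Suppose that nonnegative constants $B_a,b,w_t$ satisfy:*

*(a) $n\,c_{T,n,a}\le B_a+bn$ for all $a$ and $n\ge1$;*

*(b) $y\,\mathbb P(Z_a(t)>y)\le w_t$ for all $a$, $y>0$ and $K<t\le T$.*

*Then, for any $L_1,\dots,L_K\ge0$, Algorithm 1 satisfies*

$$
\frac34\bar R_T\le\sum_aB_a+bT+(2+\log4)\sum_{t=K+1}^Tw_t+\frac12\sum_aL_a+T\max_a\mathbb Eh_{L_a}(\xi_a).
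$$

*Proof.* Label the arms so that $0=\Delta_1\le\Delta_2\le\dots\le\Delta_K$. Put

$$
Y_t=\min\{Z_1(t),\ \Delta_2+Z_2(t)\}.
$$

Then $Y_t$ is nonincreasing in $t$, and the arm pulled in a round $t>K$ has index at least $\mu_*-Y_t$.

*Step 1: a pathwise bound.* Fix $a\ge2$, and write $N_a=N_a(T)$ and $n_a=N_a-1$. Suppose $n_a\ge1$, and let $t_a>K$ be the last round in which $a$ is pulled. Multiplying $I_a(t_a)\ge\mu_*-Y_{t_a}$ by $n_a$ and using (a) gives

$$
\Delta_an_a\le S_a(n_a)+B_a+bn_a+n_aY_{t_a}.
$$

Arm $a$ is pulled in exactly $n_a$ rounds $t\in(K,T]$. In each of them, $Y_{t_a}\le Y_t\le\Delta_a/4+(Y_t-\Delta_2/4)_+$. Therefore

$$
\frac34\Delta_an_a\le S_a(N_a)+|\xi_{a,N_a}|+B_a+bn_a+\sum_{K<t\le T:\,A_t=a}(Y_t-\Delta_2/4)_+ .\tag{4}
$$

This also holds when $n_a=0$, because the right side is then nonnegative.

*Step 2: the noise terms.* The event $\{N_a\ge i\}$ is independent of $\xi_{a,i}$. Hence Wald's identity $\mathbb E\sum_{i\le N_a}g(\xi_{a,i})=\mathbb EN_a\cdot\mathbb Eg(\xi_a)$ holds whenever $g(\xi_a)$ is integrable. In particular, $\mathbb ES_a(N_a)=0$. By Fact B.1, $|\xi_{a,N_a}|\le L_a/2+\sum_{i\le N_a}h_{L_a}(\xi_{a,i})$, so

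$$
\sum_a\mathbb E|\xi_{a,N_a}|\le\frac12\sum_aL_a+T\max_a\mathbb Eh_{L_a}(\xi_a).
$$

*Step 3: underestimation.* Since $Z_1(t)$ and $Z_2(t)$ are independent, (b) gives

$$
\begin{aligned}
\mathbb E(Y_t-\Delta_2/4)_+
&\le\int_{\Delta_2/4}^{\Delta_2}\mathbb P(Z_1(t)>y)\,dy+\int_0^\infty\mathbb P(Z_1(t)>\Delta_2+y)\,\mathbb P(Z_2(t)>y)\,dy\\
&\le w_t\log4+\int_0^\infty\min(1,w_t/y)^2\,dy=(2+\log4)\,w_t .
\end{aligned}
$$

Finally, sum (4) over $a\ge2$ and take expectations, using $\bar R_T=\sum_{a\ge2}\Delta_a\mathbb En_a$. ∎

**Proof of Theorem 1.** Apply Lemma C.1 with $B_a=L_a=B_a(T)$ and $b=0$. By Lemma B.2 with $u=0$, condition (b) holds with $w_t=\max_a\mathbb Eh_{B_a(t)}(\xi_a)$. This sequence is nonincreasing, so $Tw_T\le\sum_{t\le T}w_t$. Thus

$$
\frac34\bar R_T\le\frac32\sum_aB_a(T)+(3+\log4)\sum_{t=1}^Tw_t,
$$

and $\frac43(3+\log4)<6$. ∎

**Proof of Theorem 2, upper bound.** The sequence $\varepsilon_t$ is nonincreasing, so the masses are nondecreasing. By Definition 2, $\sum_aB_a(T)\le T\varepsilon_T$.

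For $t\le T$, put $\lambda=\sqrt{T/t}$ and insert $B_a(T)/\lambda$ into the definition of $\varepsilon_t$. The first entry of the maximum is at most $T\varepsilon_T/(\lambda t)=\lambda\varepsilon_T$. The second is at most $\lambda\varepsilon_T$ by Fact B.1. Hence $\varepsilon_t\le\varepsilon_T\sqrt{T/t}$ and $\sum_{t\le T}\varepsilon_t\le2T\varepsilon_T$. Theorem 1 now gives $\bar R_T\le2T\varepsilon_T+12T\varepsilon_T$. ∎

**Proof of Theorem 2, lower bound.** If $\varepsilon_T=0$, use an instance with equal means. Otherwise fix $0<\varepsilon<\varepsilon'<\varepsilon_T$.

*Step 1: the scales.* With $\inf\emptyset=\infty$, set

$$
B_a=\min\big\{T\varepsilon',\ \inf\{B\ge0:H_a(B)\le\varepsilon'\}\big\}.
$$

Then $\sum_aB_a\ge T\varepsilon'$, since otherwise these numbers would show that $\varepsilon_T\le\varepsilon'$. Relabel the arms so that $B_1$ is smallest. Then $\sum_{a\ge2}B_a\ge T\varepsilon/2$. If $B_a>0$, continuity gives $H_a(B_a)\ge\varepsilon'$, so some $\xi\in\mathcal C_a$ has $\mathbb Eh_{B_a}(\xi)\ge\varepsilon$.

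*Step 2: two close reward laws for each such arm.* Let $\psi$ be $\xi/B_a$ clipped to $[-1,1]$. Then $\xi\psi\ge h_{B_a}(\xi)$ and $\psi^2\le\xi\psi/B_a$. Put $\theta=\varepsilon/\mathbb E[\xi\psi]\in(0,1]$. For $j\in\{0,1\}$, let $P_a^j$ be the law of $\xi J/2$, where $J\in\{0,1\}$ and

$$
\mathbb P(J=1\mid\xi)=\frac12+\frac{j\theta\psi}4 .
$$

The two laws have means $0$ and $\delta=\varepsilon/8$. Their centered versions lie in $\mathcal C_a$ by Lemma B.3. By data processing and the inequality $-\log(1-x)\le4x/3$ on $[0,1/4]$,

$$
\mathrm{KL}(P_a^0\|P_a^1)\le-\frac12\mathbb E\log\Big(1-\frac{\theta^2\psi^2}4\Big)\le\frac{\theta^2\,\mathbb E\psi^2}6\le\frac\varepsilon{6B_a}.
$$

*Step 3: change of measure.* Fix a policy. In the base instance, arm $1$ pays the constant $\delta/2$. An arm $a\ge2$ has law $P_a^0$ if $B_a>0$, and pays $0$ otherwise. If $\sum_{a\ge2}\mathbb EN_a(T)\ge T/2$, the regret on this instance is at least $\delta T/4$.

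Otherwise, since $\sum_{a\ge2}B_a/\varepsilon\ge T/2$, some $a\ge2$ with $B_a>0$ has $\mathbb EN_a(T)\le\min(B_a/\varepsilon,\,T/2)$. Change its law to $P_a^1$. By the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1), the divergence between the two laws of the history is

$$
\mathbb EN_a(T)\,\mathrm{KL}(P_a^0\|P_a^1)\le1/6 .
$$

Pinsker's inequality bounds their total variation distance by $\sqrt{1/12}<0.3$. In the new instance, arm $a$ is therefore pulled at most $0.8T$ times in expectation. Every other arm has gap at least $\delta/2$, so the regret is at least $\delta T/10$.

In both instances all gaps are at most $\delta$, so $\sum_a\Delta_a\le K\delta\le\delta T/20$. One of them has $\bar R_T\ge\delta T/20=T\varepsilon/160$. Let $\varepsilon\uparrow\varepsilon_T$. ∎

## Appendix D: Proofs in Section 4

Throughout this appendix, $T\ge20K$ and the bonus is regular. Put $t_0=\lceil T/2\rceil$ and $N_0=\lceil T/4\rceil$. The first lemma describes the two ways a bonus can fail.

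**Lemma D.1.** *Let arm $1$ have mean $\Delta>0$, let all other arms pay the constant $0$, and let $1\le n\le m/10$.*

*(a) If arm $1$ is noiseless and $\Delta<d_n$, then $\bar R_T\ge Kn\Delta/2$.*

*(b) For any noise on arm $1$, $\ \bar R_T\ge\frac{\Delta T}8\,\mathbb P\big(S_1(n)<-n(\Delta+d_n)\big)$.*

*Proof.* We have $\bar R_T=\Delta\,\mathbb EQ$, where $Q=\sum_{a\ge2}(N_a(T)-1)\ge0$.

(a) Suppose arm $1$ is pulled in some round $t\ge t_0$ with $N_1(t-1)\ge N_0$. Its index is then at most $\Delta+c_{t,N_0}$, which is less than $c_{t,n}$ by regularity. So every other arm already has more than $n$ pulls, and $Q\ge(K-1)n\ge Kn/2$. If there is no such round, then $N_1(T)\le\max(t_0-1,N_0)\le T/2$, and $Q\ge T/2-K\ge Kn/2$.

(b) On the stated event, the sample mean of arm $1$ after $n$ pulls is below $-d_n$. In any round $K<t\le N_0$ with $N_1(t-1)=n$, regularity gives

$$
I_1(t)-I_2(t)<-d_n+c_{t,n}-c_{t,N_0}\le0 .
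$$

So arm $1$ receives at most $n$ of the first $N_0$ pulls. Since $n\le T/20$ and $K\le T/20$, we get $Q\ge N_0-n-K\ge T/8$. ∎

**Lemma D.2.** *Let $p>1$, and let $W$ be the worst-case excess regret on $\Phi_K^p(1)$. For $1\le n\le m/10$, put $M_n=\max\{4nd_n,(2n)^{1/p}\}$. Then*

$$
W\ge Kn\,d_n/2,\tag{5}
$$

$$
W\ge T\,M_n^{1-p}/64,\tag{6}
$$

$$
W\ge T/(400\sqrt n)\qquad\text{if }nd_n\le\sqrt n/4.\tag{7}
$$

*Proof.* Inequality (5) is trivial if $d_n=0$. Otherwise let $\Delta\uparrow d_n$ in Lemma D.1(a).

For (6), let the noise equal each of $\pm M_n$ with probability $\nu/2$ and equal $0$ otherwise, where $\nu=M_n^{-p}\le1/(2n)$. Take $\Delta=M_n/(2n)$, so that $n(\Delta+d_n)\le3M_n/4$. We have

$$
\mathbb P(S_1(n)=-M_n)\ge\frac{n\nu}2(1-\nu)^{n-1}\ge\frac{n\nu}4,
$$

and Lemma D.1(b) gives (6).

For (7), take noise uniform on $\{\pm1\}$ and $\Delta=1/(4\sqrt n)$. Since $\mathbb ES_1(n)^4\le3n^2$, symmetry and the Paley–Zygmund inequality give $\mathbb P(S_1(n)<-\sqrt n/2)\ge3/32$. Apply Lemma D.1(b). ∎

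**Proof of Theorem 3.** The hypothesis says $W\le LKm^{1/p}$. Since $\ell\le1/64$, every $n<\ell^pm/2$ satisfies $n\le m/10$. Inequality (5) gives the upper bound on $d_n$. Inequality (6) gives $M_n\ge\ell m^{1/p}$. As $(2n)^{1/p}<\ell m^{1/p}$, it follows that $4nd_n\ge\ell m^{1/p}$.

Now assume the regret bound only for gaps at most $1$, and let $n\ge4Lm^{1/p}$. Lemma D.1(a) gives $\min(d_n,1)\le2Lm^{1/p}/n\le1/2$. This proves the upper bound and shows that $d_n\le1/2$. The instance used for (6) then has gap $\max\{2d_n,(2n)^{1/p-1}\}\le1$, so the lower bound follows as before. ∎

**Proof of Theorem 4.** By scaling, take $\sigma=1$. Put $r=\min(p,2)$, so that $\mathbb E|\xi_a|^r\le1$ and

$$
\rho=\min(\tau/q,\,1/2)\quad\text{for }\tau\le1,\qquad\rho=(1-1/r)/\tau\quad\text{for }\tau\ge1 .
$$

*Lower bound.* Fix $\alpha$, and put $g=(\alpha\log t_0)^\tau$ and $w=W/T$. For $n\le m/10$ we have $n\le N_0/5$, so

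$$
(1-5^{-\tau})\,gn^{-\tau}\le d_n\le gn^{-\tau}.
$$

Let $\tau\le1$. Inequality (5) at $n=\lfloor m/10\rfloor$ gives $g\lesssim wm^\tau$. Inequality (6) at $n=1$ then gives

$$
w\gtrsim\max(g,1)^{1-p}\gtrsim\min\{1,(wm^\tau)^{1-p}\}.
$$

Hence $w\gtrsim m^{-\tau/q}$. Theorem 2 and Example 2 also give $w\gtrsim m^{-1/2}$, because the class contains all noise bounded by $1$. So $w\gtrsim m^{-\rho}$.

Let $\tau\ge1$, and take $n=\lceil m^{1/\tau}/20\rceil$. Then $n\le m/10$ and $n^\tau\asymp m$. If $gn^{1-\tau}\ge n^{1/r}/4$, then (5) applied to $d_1$ gives $w\gtrsim g/m\gtrsim n^{1/r-1}$. Otherwise $nd_n\le n^{1/r}/4$, and $w\gtrsim n^{1/r-1}$ follows from (6) if $p\le2$ and from (7) if $p>2$. Finally, $n^{1/r-1}\asymp m^{-\rho}$.

*Upper bound.* Now let $g$ denote $(\alpha\log T)^\tau$, which we are free to choose. The bonus is

$$
c_{t,n}=\kappa_t\,g\,n^{-\tau},\qquad\kappa_t=(\log t/\log T)^\tau\le1 .
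$$

We apply Lemma C.1 with $L_a=m^{1/r}$. Its last two terms total at most $2Tm^{1/r-1}\le2Tm^{-\rho}$. Splitting the sum at $\sqrt T$ shows that $\sum_{t=K+1}^T\kappa_t^{-p}\lesssim T$. It therefore suffices to verify conditions (a) and (b) with

$$
B_a\le m^{1-\rho},\qquad b\le m^{-\rho},\qquad w_t\lesssim\kappa_t^{-p}m^{-\rho}.\tag{8}
$$

*Case $\tau\ge1$.* Put $n_0=m^{1/\tau}$, $B=n_0^{1/r}$ and $g=Bn_0^{\tau-1}=m^{1-\rho}$. Condition (a) holds with $B_a=g$ and $b=0$. Considering $n\le n_0$ and $n>n_0$ separately shows that $c_{t,n}\ge\kappa_tB/n-B/n_0$ for all $n$. Lemma B.2 with $u=B/n_0$ gives (b) with

$$
w_t=B/n_0+(\kappa_tB)^{1-r}\le2\kappa_t^{-1}m^{-\rho}.
$$

*Case $\tau<1$.* Put $g=m^{\tau-\rho}$. Since $n^{1-\tau}\le m^{1-\tau}+nm^{-\tau}$, condition (a) holds with $B_a=m^{1-\rho}$ and $b=m^{-\rho}$. Also $g\ge m^{\tau/p}$, so

$$
g^{1-p}\le m^{-\tau/q}\le m^{-\rho}.\tag{9}
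$$

If $p\le2$, use $c_{t,n}\ge\kappa_tg/n$. Lemma B.2 gives (b) with $w_t=(\kappa_tg)^{1-p}$, which satisfies (8) by (9).

If $p>2$, note that $Z_a(t)>y$ requires $-S_a(k)>k(c_{t,k}+y)$ for some $k$. Let $P_>$ and $P_\le$ be the probabilities that this happens for some $k>m$ and for some $k\le m$, respectively.

For $k>m$ we have $ky\ge\sqrt m+k(y-m^{-1/2})$. Lemma B.2 therefore gives $yP_>\le2m^{-1/2}\le2m^{-\rho}$.

For $k\le m$, use the blocks $n\le k<2n$, where $n$ ranges over the powers of two in $[1,m]$. Write $c_n=gn^{-\tau}$. Since $kc_{t,k}$ is nondecreasing in $k$, we have $k(c_{t,k}+y)\ge\kappa_tn(c_n+y)$ on such a block. Fact B.4 gives

$$
P_\le\lesssim\kappa_t^{-p}\sum_nn^{-p/2}(c_n+y)^{-p}.
$$

The quantity $n^{-p/2}c_n^{1-p}$ is a multiple of a power of $n$, so its maximum on $[1,m]$ is at an endpoint. At $n=1$ it is at most $m^{-\rho}$ by (9). At $n=m$ it equals $m^{-p/2+\rho(p-1)}$, which is at most $m^{-\rho}$ because $\rho\le1/2$. Consequently

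$$
yP_\le\lesssim\kappa_t^{-p}m^{-\rho}\sum_n\frac{y\,c_n^{p-1}}{(c_n+y)^p}\le\kappa_t^{-p}m^{-\rho}\sum_n\min\Big\{\frac y{c_n},\Big(\frac{c_n}y\Big)^{p-1}\Big\}.
$$

Along powers of two, the $c_n$ form a geometric sequence with ratio $2^{-\tau}$. The last sum is therefore bounded by a constant depending only on $p$ and $\tau$. This proves (8). ∎

**Proof of Proposition 5.** Let $n=\lceil T^{1/\beta}/40\rceil$, so that $n\le T/20=m/10$ and $n\asymp T^{1/\beta}$. If $d_n>1$, Lemma D.1(a) gives $R_T(\phi_0)\ge n$.

Otherwise put $\nu=(2n)^{-\beta}\le1/(2n)$. For $i\le n$, consider the event that $\xi_{1,i}<-2n$, while the other $n-1$ noise terms lie in $[-2n,2n]$ and have a nonpositive sum. These $n$ events are disjoint. By symmetry, each has probability at least $\frac\nu4(1-\nu)^{n-1}\ge\nu/8$. Each implies $S_1(n)<-2n\le-n(1+d_n)$. Lemma D.1(b) gives

$$
R_T(\phi_\beta)\ge\frac{Tn\nu}{64}\gtrsim Tn^{1-\beta}\gtrsim T^{1/\beta}.\qquad∎
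$$
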